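# A Dimension-Free Cheeger Inequality for Weakly Correlated Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mahoney, Orecchia and Vishnoi represent a cut by a unit vector and define the correlation of two cuts as the squared inner product of their vectors. The eigenvectors of a graph are uncorrelated in this sense. We ask how much of this property survives when they are rounded to cuts.

We show that every graph has $k$ cuts of conductance $O(\sqrt{\lambda_{k+1}})$ whose correlation matrix is bounded below by an absolute constant, and that they can be found in randomized polynomial time. There is one cut for each nontrivial eigenvalue. The factor $\sqrt{\log k}$, which is unavoidable for disjoint sets, disappears. This yields a two-sided Cheeger inequality for the average of the first $k$ nontrivial eigenvalues, with constants independent of $k$.

We also determine the price of approaching disjointness. There are $k$ sets with pairwise overlap at most $\varepsilon$ and expansion $O(\sqrt{\lambda_k\log(1/\varepsilon)})$, and this is optimal for $\varepsilon\ge1/k$.

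## 1 Introduction

**Eigenvectors and cuts.** Let $0=\lambda_1\le\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of the normalized Laplacian of a graph. Cheeger's inequality [AM85, Chu97] turns the second eigenvector into a cut of conductance at most $\sqrt{2\lambda_2}$. One expects $k$ small eigenvalues to give $k$ different sparse cuts. This needs a definition of "different", since moving one vertex across a sparse cut usually gives another sparse cut. Higher-order Cheeger inequalities require the sets to be disjoint.

**Correlation.** For their cut-improvement algorithm, Mahoney, Orecchia and Vishnoi [MOV09] associate a unit vector $s_T$ to each cut $(T,\bar T)$ and compare cuts through $K(S,T)=\langle s_S,s_T\rangle^2$. Their theorem uses $K$ to describe the cuts that the algorithm competes against. It does not control the correlation of the cut produced by rounding.

The function $K$ gives cuts a notion of orthogonality which is quite unlike disjointness. For example, the coordinate cuts of a hypercube overlap heavily but are exactly uncorrelated. This suggests a question:

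> Can the first $k$ nontrivial eigenvectors be rounded to $k$ cuts that remain weakly correlated, at the same cost as rounding one eigenvector?

**Previous work.** Lee, Oveis Gharan and Trevisan [LOT14] found $k$ disjoint sets of expansion $O(k^2\sqrt{\lambda_k})$. They, and Louis, Raghavendra, Tetali and Vempala [LRTV12], also found $\Omega(k)$ disjoint sets of expansion $O(\sqrt{\lambda_k\log k})$. Building on a manuscript of Lau [Lau26], Li [Li26] recently obtained the latter bound for exactly $k$ sets, and reports that Lau obtained it independently.

The noisy hypercube shows that the logarithm is necessary for disjoint sets. Bounds independent of $k$ were known under additional hypotheses, such as an excluded minor or a large gap in the spectrum [LOT14]. A different relaxation, which allows buffers between the sets, is studied in [MMSV24]. Its bound also depends logarithmically on $k$.

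**This paper.** We answer the question affirmatively for all graphs. Thus the logarithm in the higher-order Cheeger inequality is a cost of disjointness. We also show how this cost grows as the permitted overlap shrinks.

### 1.1 Our Results

**Preliminaries.** The graph $G=(V,w)$ is connected, undirected and weighted, and has $n$ vertices. Loops are allowed and count once in the degrees $d_u$. We use the inner product $\langle f,g\rangle=\sum_u d_uf(u)g(u)$ and its norm $\|\cdot\|$. Write $\partial S=w(S,\bar S)$, $\operatorname{vol}(S)=\sum_{u\in S}d_u$ and $\pi(S)=\operatorname{vol}(S)/\operatorname{vol}(V)$. The *expansion* of a nonempty set and the *conductance* of a cut are

$$h(S)=\frac{\partial S}{\operatorname{vol}(S)},\qquad \phi(S)=\frac{\partial S}{\min\{\operatorname{vol}(S),\operatorname{vol}(\bar S)\}}.$$

All implied constants are absolute, and we have not tried to make them small. Running times assume exact real arithmetic, including eigenvector computations and Gaussian sampling.

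**Correlation of a family of cuts.** Define the unit vectors

$$e_S=\frac{1_S}{\sqrt{\operatorname{vol}(S)}},\qquad s_S=\frac{e_S-\sqrt{\pi(S)}\,e_V}{\sqrt{1-\pi(S)}}.\tag{1}$$

The second is the vector of [MOV09]. A family $S_1,\dots,S_k$ has *correlation matrix* $R_{ij}=\langle s_{S_i},s_{S_j}\rangle$, so that $R_{ij}^2=K(S_i,S_j)$. The condition $R\succeq cI$ implies that each cut vector is at distance at least $\sqrt c$ from the span of all the others.

**Main Theorem.**

**Theorem 1.1.** *For every $1\le k\le n-1$ there are $k$ cuts with $R\succeq I/112$ and*

$$\max_i\phi(S_i)=O\big(\sqrt{\lambda_{k+1}}\big),\qquad \sum_{i=1}^k\phi(S_i)=O\Big(\sum_{i=2}^{k+1}\sqrt{\lambda_i}\Big).$$

*They can be found in expected time polynomial in $n$ and $\log(2/\lambda_2)$. Conversely, any $k$ cuts with $R\succeq cI$, where $c>0$, satisfy $\sum_i\phi(S_i)\ge\frac c2\sum_{i=2}^{k+1}\lambda_i$.*

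Let $\bar\lambda_k$ be the average of $\lambda_2,\dots,\lambda_{k+1}$. Let $\bar\phi_k$ be the least average conductance of $k$ cuts with $R\succeq I/112$. The theorem gives, for every $k$,

$$\Omega(\bar\lambda_k)\le\bar\phi_k\le O\big(\sqrt{\bar\lambda_k}\big).$$

**Approaching disjointness.** The *overlap matrix* of a family of nonempty sets is

$$Q_{ij}=\langle e_{S_i},e_{S_j}\rangle=\frac{\operatorname{vol}(S_i\cap S_j)}{\sqrt{\operatorname{vol}(S_i)\operatorname{vol}(S_j)}}.$$

The sets are disjoint exactly when $Q=I$. If $Q\succeq(1-\varepsilon)I$, then $Q_{ij}\le\varepsilon$ for all $i\ne j$.

**Theorem 1.2.** *For every $2\le k\le n$ and $\varepsilon\in(0,\frac12]$ there are $k$ nonempty sets with $Q\succeq(1-\varepsilon)I$ and $h(S_i)=O(\sqrt{\lambda_k\log(1/\varepsilon)})$.*

**Corollary 1.3.** *For every $1\le k\le n-1$ and $\varepsilon\in(0,\frac12]$ there are $k$ cuts of conductance $O(\sqrt{\lambda_{k+1}\log(1/\varepsilon)})$ with $K(S_i,S_j)\le\frac14+\varepsilon$ for all $i\ne j$. After at most $4/\sqrt\varepsilon$ of them are discarded, all remaining pairs have $K(S_i,S_j)\le\varepsilon$.*

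The constant $\frac14$ cannot be lowered, since any two distinct cuts of a triangle have correlation $\frac14$.

### 1.2 Overview and Techniques

Call nonempty sets $S_1,\dots,S_j\subseteq W$ *$c$-independent in $W$* if

$$\Big\|\sum_{i=1}^ja_ie_{S_i}-a_01_W\Big\|^2\ge c\sum_{i=1}^ja_i^2\qquad\text{for all real }a_0,\dots,a_j.$$

Families that are $c$-independent in disjoint sets together form a family that is $c$-independent in $V$.

**Cores.** A nonempty set $A$ is a *core* if $h(A)\le h(X)$ for every nonempty $X\subseteq A$. These are the fixed points of flow-based cut improvement. Every nonempty set contains a core of no larger expansion, which can be found in polynomial time [GGT89, LR04].

The *local graph* on $A$ is the induced graph, with loops added to restore the original degrees. Let $\operatorname{rk}_\Lambda(A)\ge1$ be the number of its normalized Laplacian eigenvalues that are at most $\Lambda$. We take cores and local graphs from [Lau26]. The ideas of counting local eigenvalues and keeping a fixed expansion threshold come from [Li26], where the following lemma is also used.

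**Lemma 1.4 (Splitting).** *A core $A$ with $\operatorname{rk}_\Lambda(A)\ge2$ contains two disjoint nonempty sets of expansion at most $h(A)+2\sqrt{2\Lambda}$. They can be found in polynomial time.*

**Rounding.** The main step is a dichotomy. Suppose that the cores found so far leave $q$ small eigenvalues unaccounted for. If the corresponding spectral embedding is concentrated in small balls, we find many disjoint sets. If it is diffuse, we find $2q$ overlapping sets that are independent. Neither case costs a factor depending on $q$.

**Lemma 1.5 (Rounding).** *There is an absolute constant $C_0\ge1$ with the following property. Let $\varepsilon\in(0,\frac12]$, $\lambda>0$ and $\psi\ge C_0\sqrt{\lambda\log(1/\varepsilon)}$. Let $\mathcal A$ be a possibly empty family of disjoint cores of expansion at most $\psi$, and put $U=V\setminus\bigcup\mathcal A$. Suppose that the integer $q\ge1$ satisfies*

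$$q+\sum_{A\in\mathcal A}\operatorname{rk}_{100\lambda}(A)\le\operatorname{rk}_\lambda(V).$$

*Then among the nonempty subsets of $U$ of expansion at most $\psi/2$ there are either*

*(a) at least $\varepsilon^{C_0}q$ disjoint sets, or*

*(b) $2q$ sets that are $(1-\varepsilon)$-independent in $U$.*

*For $\varepsilon=\frac12$, such sets can be found in expected polynomial time.*

**Centering.** Disjoint sets can have a badly conditioned correlation matrix. For $k$ parts of a partition into $k+1$ equal parts, its least eigenvalue is $1/k$. Taking suitable unions repairs this.

**Lemma 1.6 (Centering).** *Let $A_1,\dots,A_m$ be disjoint nonempty sets with union $W$. In polynomial time one can form $m-1$ unions $T_i$ of these sets that are $\frac1{112}$-independent in $W$, with $h(T_i)\le\max_jh(A_j)$ and $\sum_ih(T_i)\le5\sum_jh(A_j)$.*

**The algorithm.** Put $b=\lceil C_0\rceil+1$. For each level $\ell\ge0$, define

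$$\Lambda_\ell=4^\ell\lambda_2,\qquad \psi_\ell=60b\sqrt{\Lambda_\ell},\qquad n_\ell=|\{i\le k+1:\lambda_i>\Lambda_\ell\}|.$$

An *$\ell$-atom* is a core $A$ with $h(A)\le\psi_\ell$ and $\operatorname{rk}_{100\Lambda_\ell}(A)=1$. Every other core of expansion at most $\psi_\ell$ can be split by Lemma 1.4. Such a split increases the expansion by at most $2\sqrt{200\Lambda_\ell}\le\psi_\ell/(2b)$.

> **INPUT:** $G$ and $k$. Start with $\mathcal A=\mathcal B=\emptyset$ and $\ell=0$. Throughout, $D$ denotes the current value of $k+1-|\mathcal A|$.
>
> 1. If at least $D$ members of $\mathcal A$ are not $\ell$-atoms, split $D$ of them and go to Step 4. Otherwise remove from $\mathcal A$ all members that are not $\ell$-atoms.
> 2. While $D>2n_\ell$, apply Lemma 1.5 with $\varepsilon=\frac12$, $\lambda=\Lambda_\ell$, $\psi=\psi_\ell$ and $q=D-n_\ell$.
>    - In case (a), perform $b$ rounds on the new sets. In each round, replace every set by a core inside it and split that core. If one of these cores is an $\ell$-atom, add it to $\mathcal A$ instead, discard the other new sets, and resume the while loop. If all $b$ rounds are completed, add $D$ of the resulting sets to $\mathcal A$ and go to Step 4.
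>    - In case (b), let $\mathcal B$ consist of $D$ of the sets and go to Step 4.
> 3. If $D>0$, increase $\ell$ by one and return to Step 1.
> 4. **OUTPUT:** $\mathcal B$, together with the sets obtained from $\mathcal A$ by Lemma 1.6. If $\mathcal A$ is empty, omit one member of $\mathcal B$.

Figure 1: Algorithm DECORRELATE

**Proof of Main Theorem.** We deduce Theorem 1.1 from the three lemmas.

*Proof.* In Step 2, every member of $\mathcal A$ has rank one, and $q+|\mathcal A|=k+1-n_\ell\le\operatorname{rk}_{\Lambda_\ell}(V)$. So Lemma 1.5 applies. We have $2q>D$, and $b$ completed rounds produce at least $2^{b-C_0}q\ge2q$ sets. Both cases therefore supply enough sets.

The sets supplied by the lemma, and the members of $\mathcal A$ at the start of Step 1, have expansion at most $\psi_\ell/2$. They undergo at most $b$ rounds of splitting. Hence all splits are valid, and every set created at level $\ell$ has expansion at most $\psi_\ell$.

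A level $\ell\ge1$ starts with $1\le D\le2n_{\ell-1}$. In particular $\Lambda_{\ell-1}<\lambda_{k+1}$. This bounds the number of levels and gives $\psi_\ell=O(\sqrt{\lambda_{k+1}})$. Each pass through the while loop either ends the algorithm or lowers $D$, so the running time is as claimed.

At most $k+1$ sets enter $\mathcal A\cup\mathcal B$ at level $0$. At a level $\ell\ge1$, Step 1 either creates $2D$ sets and finishes, or removes fewer than $D$ sets. So at most $4n_{\ell-1}$ sets enter at that level. The final family $\mathcal A\cup\mathcal B$ therefore has total expansion at most

$$(k+1)\psi_0+4\sum_{\ell\ge1}n_{\ell-1}\psi_\ell=(k+1)\psi_0+4\sum_{i=2}^{k+1}\ \sum_{\ell\ge1:\,\Lambda_{\ell-1}<\lambda_i}\psi_\ell=O\Big(\sum_{i=2}^{k+1}\sqrt{\lambda_i}\Big).$$

At Step 4 we have $|\mathcal A|+|\mathcal B|=k+1$. The members of $\mathcal A$ are disjoint, and $\mathcal B$ is $\frac12$-independent in $V\setminus\bigcup\mathcal A$. By Lemma 1.6, the output consists of $k$ sets that obey the same expansion bounds and are $\frac1{112}$-independent in $V$.

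Applying independence to a single set gives $1-\pi(S_i)\ge\frac1{112}$. So each $S_i$ defines a cut, and $\phi(S_i)\le112\,h(S_i)$. By (1), independence of the whole family says that

$$\Big\|\sum_ia_i\sqrt{1-\pi(S_i)}\,s_{S_i}\Big\|^2\ge\frac1{112}\sum_ia_i^2,$$

which implies $R\succeq I/112$.

For the converse, let $\Gamma\succeq0$ be the matrix of the Laplacian quadratic form on $s_{S_1},\dots,s_{S_k}$. Then $\Gamma_{ii}=h(S_i)/(1-\pi(S_i))\le2\phi(S_i)$. These vectors span a $k$-dimensional space orthogonal to the constants, so Ky Fan's principle gives

$$\sum_{i=2}^{k+1}\lambda_i\le\operatorname{tr}(R^{-1}\Gamma)\le\frac{\operatorname{tr}\Gamma}c\le\frac2c\sum_i\phi(S_i).\qquad\square$$

**Rest of the paper.** Section 2 compares our guarantees with those for disjoint sets and proves lower bounds. Section 3 collects the tools, and Section 4 proves the three lemmas. Section 5 proves Theorem 1.2 and Corollary 1.3. Section 6 lists open problems.

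## 2 Comparison with Previous Inequalities

### 2.1 The correlation condition

For fixed $\varepsilon$, Theorem 1.2 improves the optimal bound for disjoint sets by a factor of order $\sqrt{\log k}$. The number of sets and the eigenvalue are the same.

The matrix condition in Theorem 1.1 is what makes the converse possible. Pairwise bounds on $K$ do not suffice. A graph made of $j$ equal, barely connected clusters has only $j$ small eigenvalues. Yet random unions of its clusters give $e^{\Omega(\varepsilon j)}$ sparse cuts with pairwise correlation at most $\varepsilon$.

### 2.2 Where the logarithm returns

The dependence on $\varepsilon$ in Theorem 1.2 is optimal. Moreover, one cannot add a constant *upper* bound on $R$ to Theorem 1.1. Both examples use the noisy hypercube, as in [LOT14].

**Proposition 2.1.**

*(i) For $1/k\le\varepsilon\le1/10$, there is a graph in which any $k$ sets with $Q\succeq(1-\varepsilon)I$ include one of expansion $\Omega(\sqrt{\lambda_k\log(1/\varepsilon)})$.*

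*(ii) For $B\ge1$ and $k\ge36B^2$, there is a graph in which any $k$ cuts with $R\preceq BI$ include one of conductance $\Omega(\sqrt{\lambda_{k+1}\log k})$.*

*Proof.* In any graph, Cauchy–Schwarz gives

$$\Big(\sum_i\sqrt{\pi(S_i)}\Big)^2=\Big\langle\sum_ie_{S_i},e_V\Big\rangle^2\le\sum_{i,j}Q_{ij}.\tag{2}$$

Let $0<\delta\le\frac13$ and $\theta=1/\ln(1/\delta)$. On $\{\pm1\}^k$, let $w_{xy}$ be the probability of obtaining $y$ from $x$ by resampling each coordinate independently with probability $\theta$. Then $\lambda_2=\dots=\lambda_{k+1}=\theta$. Hypercontractivity [OD14, Chapter 9] gives $h(S)\ge1-\pi(S)^{\theta/(2-\theta)}$ for all nonempty $S$.

By (2), any $k$ sets with $\sum_{i,j}Q_{ij}\le\delta k^2$ include one with $\pi(S)\le\delta$. That set has $h(S)\ge1-e^{-1/2}>\frac13$. Taking $\delta=2\varepsilon$ proves (i).

For (ii), take $\delta=2B/k\le1/(3\sqrt k)$. Attach a new vertex by an edge of weight $\gamma$, and give it a loop of weight $1/\gamma$. Represent each cut by its side inside the cube, which does not affect the spectrum of $R$. As $\gamma\to0$, we have $\lambda_{k+1}\to\theta$. Also $R$ and $\phi$ converge to the values of $Q$ and $h$ in the cube, uniformly over the finitely many families. For small $\gamma$, the condition $R\preceq BI$ therefore implies $\sum_{i,j}Q_{ij}\le2Bk=\delta k^2$, and some cut has conductance at least $\frac13$. $\square$

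## 3 Preliminaries

### 3.1 Definitions

We write $x\cdot y$ and $|x|$ for the Euclidean inner product and norm. The energy of a function is $\mathcal E(f)=\sum_{\{u,v\}}w_{uv}(f(u)-f(v))^2$.

The operator $f\otimes f$ maps $y$ to $\langle f,y\rangle f$. A symmetric kernel $H(u,v)$ acts by $(Hy)(u)=\sum_vd_vH(u,v)y(v)$. Its trace is $\sum_ud_uH(u,u)$, and its Frobenius norm satisfies $\|H\|_F^2=\sum_{u,v}d_ud_vH(u,v)^2$.

### 3.2 Basic Facts

**Fact 3.1** ([Lau26], see also [Li26, Section 3])**.** *If $A$ is a core and $X\subseteq A$, then*

$$w(X,\bar A)\le w(X,A\setminus X)+h(A)\operatorname{vol}(X).$$

*Consequently $\partial X\le2w(X,A\setminus X)+h(A)\operatorname{vol}(X)$.*

*Proof.* We have $\partial A-w(X,\bar A)+w(X,A\setminus X)=\partial(A\setminus X)\ge h(A)(\operatorname{vol}(A)-\operatorname{vol}(X))$. $\square$

**Fact 3.2.** *With $\mathcal A$, $U$ and $\psi$ as in Lemma 1.5, every $X\subseteq V$ satisfies $\partial(X\cap U)\le\partial X+\psi\operatorname{vol}(X\setminus U)$.*

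*Proof.* By Fact 3.1,

$$\begin{aligned}\partial(X\cap U)&\le w(X\cap U,\bar X)+\sum_{A\in\mathcal A}w(X\cap A,\bar A)\\&\le w(X\cap U,\bar X)+\sum_{A\in\mathcal A}w(X\cap A,A\setminus X)+\psi\operatorname{vol}(X\setminus U).\end{aligned}$$

The first two terms count distinct edges leaving $X$. $\square$

**Fact 3.3.** *Let $\eta\in(0,\frac12]$ and $\tau=C_1\sqrt{\log(1/\eta)}$, where $C_1$ is any sufficiently large absolute constant. Let $g$ be a standard Gaussian vector, and let $x,y$ be unit vectors. Put*

$$p=\Pr[g\cdot x>\tau],\qquad \kappa(x\cdot y)=\Pr[g\cdot x>\tau,\ g\cdot y>\tau]-p^2.$$

*Then:*

1. *$e^{-\tau^2/2}/(6\tau)\le p\le e^{-\tau^2/2}\le\eta$.*
2. *$\Pr[g\cdot x>\tau\ge g\cdot y]\le2\tau p\,|x-y|$.*
3. *Always $|\kappa(x\cdot y)|\le p$. If $|x-y|>0.01$, then $|\kappa(x\cdot y)|\le\eta p\,|x\cdot y|$.*

*Proof.* Part 1 is the standard Gaussian tail estimate.

For part 2, we may assume that $x,y,g\in\mathbb R^2$. The event requires $|g|>\tau$, which has probability $e^{-\tau^2/2}\le6\tau p$. Given $|g|$, the event confines the direction of $g$ to an arc no longer than the angle between $x$ and $y$. This has probability at most $|x-y|/4$.

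The first claim of part 3 is immediate. Let $\rho_0=1-0.01^2/2$ and suppose $\rho=x\cdot y\le\rho_0$. Both $p^2$ and $\Pr[g\cdot(x+y)>2\tau]$ are at most $e^{-\tau^2/(1+\rho_0)}$. Since $1+\rho_0<2$, part 1 gives $|\kappa(\rho)|\le\eta p/2$ for large $C_1$. This settles the case $|\rho|\ge\frac12$. The Hermite expansion has the form $\kappa(\rho)=\sum_{j\ge1}c_j^2\rho^j$. So for $|\rho|<\frac12$ we have $|\kappa(\rho)|\le2|\rho|\,\kappa(\frac12)\le\eta p|\rho|$. $\square$

We use restricted invertibility [BT87] in the form proved by Spielman and Srivastava.

**Theorem 3.4** ([SS12, Theorem 2])**.** *Let $y_1,\dots,y_L$ be vectors in a Euclidean space, not all zero. Put $\Sigma=\frac1L\sum_iy_i\otimes y_i$, and let $\theta\in(0,1)$. In polynomial time one can select $\lfloor\theta^2\operatorname{tr}\Sigma/\|\Sigma\|\rfloor$ of the vectors whose Gram matrix is at least $(1-\theta)^2(\operatorname{tr}\Sigma)I$. Here $\|\Sigma\|$ is the operator norm.*

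## 4 Proofs

### 4.1 Splitting a Core

*Proof of Lemma 1.4.* Take a second eigenfunction of the local graph, orthogonal to the constants. Its positive and negative parts are nonzero, and each has local Rayleigh quotient at most $\Lambda$. Sweep-cut rounding [Chu97, Chapter 2] gives, inside the support of each part, a nonempty set $X$ with $w(X,A\setminus X)\le\sqrt{2\Lambda}\operatorname{vol}(X)$. Now apply Fact 3.1. $\square$

### 4.2 The Embedding and Its Rounding

Sections 4.2–4.4 prove Lemma 1.5. We use the normalized spectral embedding as in [LOT14], and Gaussian thresholds as in the orthogonal separators of [CMM06]. Set $\eta=(\varepsilon/40)^4$, and take $\tau\ge50$ and $p$ from Fact 3.3. Thus $\tau=O(\sqrt{\log(1/\varepsilon)})$ and $p\ge\varepsilon^{O(1)}$. The constant $C_1$ is chosen first, and then $C_0$.

**The embedding.** Start with the span of the eigenfunctions of $G$ of eigenvalue at most $\lambda$. For each $A\in\mathcal A$, require the restriction to $A$ to be orthogonal to the local eigenfunctions of eigenvalue at most $100\lambda$. By hypothesis, at least $q$ dimensions remain. Every function $f$ in this space satisfies

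$$\sum_{A\in\mathcal A}\|f1_A\|^2\le\frac{\mathcal E(f)}{100\lambda}\le\frac{\|f\|^2}{100}.$$

Choose orthonormal functions $f_1,\dots,f_q$ in this space, and put $F_u=(f_1(u),\dots,f_q(u))$. Let $x_u=F_u/|F_u|$, or an arbitrary unit vector if $F_u=0$. Give $u$ the *mass* $\mu(u)=d_u|F_u|^2$. Then

$$\mu(V)=q,\qquad \mu(V\setminus U)\le\frac q{100},\qquad \sum_v\mu(v)(z\cdot x_v)^2=1\ \text{ for every unit vector }z.\tag{3}$$

Write $B(z,r)=\{v:|x_v-z|\le r\}$. The last identity gives $\mu(B(z,1))\le4$.

Let $\xi_{uv}=|F_u-F_v|(|F_u|+|F_v|)$. By Cauchy–Schwarz, and by the inequality $|F_u||x_u-x_v|\le2|F_u-F_v|$,

$$\sum_{\{u,v\}}w_{uv}\xi_{uv}\le q\sqrt{2\lambda},\qquad (|F_u|^2+|F_v|^2)|x_u-x_v|\le2\xi_{uv}.\tag{4}$$

**Two cases.** Call $u$ *heavy* if $\mu(B(x_u,0.01))\ge\eta$. Among the points $x_u$ of heavy vertices, choose a maximal set $Z$ of *centers* with pairwise distances greater than $0.02$. Every heavy vertex $u$ has $\operatorname{dist}(x_u,Z)\le0.02$.

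Call $u$ *near* if $\operatorname{dist}(x_u,Z)\le0.04$, and *far* otherwise. The distance to the empty set is infinite. We are in the *concentrated case* if the near vertices of $U$ have mass at least $q/3$. Otherwise we are in the *diffuse case*, and by (3) the far vertices of $U$ have mass at least $q/3$.

**Random pieces.** Draw a standard Gaussian $g\in\mathbb R^q$ and an independent uniform $\sigma\in[1,2]$. Let $Y=\{u:g\cdot x_u>\tau\}$.

- In the concentrated case, call $z\in Z$ *active* if $g\cdot z>g\cdot z'$ for every other center $z'$ within distance $0.4$. The *pieces* are the sets $Y\cap B(z,\sigma/10)$ with $z$ active. They are disjoint, because active centers are more than $0.4$ apart.
- In the diffuse case there is one piece, $\{u\in Y:\operatorname{dist}(x_u,Z)>\sigma/50\}$. It contains no heavy vertex.

**Lemma 4.1.** *For all $u,v$, the probability that $u$ lies in a piece not containing $v$ is at most $3\tau p|x_u-x_v|$. The expected mass of the part of $U$ covered by the pieces is at least $pq/6$.*

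*Proof.* Fact 3.3 bounds the probability that $u\in Y$ and $v\notin Y$. Now fix $g$ with $u,v\in Y$. In the concentrated case, at most one active center is within $0.2$ of $x_u$. So in both cases the event requires a random radius to fall between the values of a fixed $1$-Lipschitz function at $x_u$ and $x_v$. This has probability at most $50|x_u-x_v|$. The total is at most $(2\tau+50)p|x_u-x_v|$, which proves the first claim.

In the diffuse case, every far vertex is covered with probability $p$. It remains to show that, in the concentrated case, a near vertex $u$ is covered with probability at least $p/2$.

Let $Z_u$ be the set of centers within $0.5$ of $x_u$. The balls $B(z,0.01)$ for $z\in Z_u$ are disjoint, have mass at least $\eta$, and lie in $B(x_u,1)$. Hence $|Z_u|\le4/\eta$. Fix a center $z_0$ within $0.04$ of $x_u$. If $z\in Z_u$ and $|z-x_u|>0.1$, then

$$x_u\cdot(z_0-z)=\tfrac12\big(|z-x_u|^2-|z_0-x_u|^2\big)\ge0.004.$$

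Condition on any value of $g\cdot x_u$ greater than $\tau$. Then $g\cdot(z_0-z)$ is Gaussian with mean at least $0.004\tau$ and variance at most $1$. For large $C_1$ we have $(4/\eta)e^{-(0.004\tau)^2/2}\le\frac12$.

So with conditional probability at least $\frac12$, the maximizer $z^*$ of $g\cdot z$ over $Z_u$ is within $0.1$ of $x_u$. This maximizer is unique for almost every $g$. Every center within $0.4$ of $z^*$ then belongs to $Z_u$. Thus $z^*$ is active, and its piece contains $u$. $\square$

**Sweeping the pieces.** For a piece $P$ and $t>0$, let $P^t=\{u\in P:|F_u|^2>t\}$. Consider the contribution of an edge $uv$ to $\sum_P\int_0^\infty\partial P^t\,dt$. If $u$ and $v$ share a piece, it is $w_{uv}\big||F_u|^2-|F_v|^2\big|\le w_{uv}\xi_{uv}$. Otherwise it is $w_{uv}$ times the sum of $|F|^2$ over the covered endpoints. By Lemma 4.1 and (4),

$$\mathbb E\sum_P\int_0^\infty\partial P^t\,dt\le(1+6\tau)p\sum_{\{u,v\}}w_{uv}\xi_{uv}\le10\tau pq\sqrt\lambda\le\frac{pq\psi}{100},$$

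provided $C_0$ is large. The expected covered mass outside $U$ is at most $pq/100$. Fact 3.2 and Lemma 4.1 now give

$$\mathbb E\sum_P\int_0^\infty\partial(P^t\cap U)\,dt\le\frac{pq\psi}{50},\qquad \mathbb E\sum_P\int_0^\infty\operatorname{vol}(P^t\cap U)\,dt\ge\frac{pq}6.$$

Call a set *good* if it is a nonempty subset of $U$ of expansion at most $\psi/2$. By the first inequality, sets that are not good contribute at most $pq/25$ to the second integral. Therefore

$$\omega:=\mathbb E\sum_P\int_0^\infty\operatorname{vol}(P^t\cap U)\,\mathbf 1[P^t\cap U\text{ is good}]\,dt\ge\frac{pq}8.\tag{5}$$

### 4.3 The Concentrated Case

Each piece contributes at most $\mu(P)\le4$ to the sum in (5). So the expected number of pieces for which some $P^t\cap U$ is good is at least $pq/32$. This number never exceeds $n$. It is therefore at least $pq/64$ with probability at least $p/(64n)$.

Take one good set from each such piece. Since $p/64\ge\varepsilon^{C_0}$ for large $C_0$, this gives conclusion (a). When $\varepsilon=\frac12$, the expected number of trials is $O(n)$.

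### 4.4 The Diffuse Case

Write $S_t=P^t\cap U$, where $P$ is the single piece. Define a random good set $S$ by

$$\Pr[S=X]=\frac{\operatorname{vol}(X)}{\omega}\ \mathbb E\int_0^\infty\mathbf 1[S_t=X]\,dt\qquad(X\text{ good}).$$

Let $M=\mathbb E[e_S\otimes e_S]$, which has trace $1$. Although $S$ comes from an embedding of dimension $q$, no subspace of dimension $2q$ captures much of $e_S$.

**Lemma 4.2.** *Every orthogonal projection $\Pi$ of rank at most $2q$ satisfies $\operatorname{tr}(\Pi M)\le0.015\,\varepsilon^2$.*

*Proof.* By (5), $M\preceq\frac8{pq}H$, where $H=\mathbb E\int_0^\infty1_{S_t}\otimes1_{S_t}\,dt$. We have $S_t=Y\cap X_{\sigma,t}$, where

$$X_{\sigma,t}=\{u\in U:\operatorname{dist}(x_u,Z)>\sigma/50,\ |F_u|^2>t\}$$

does not depend on $g$. Let $J=\mathbb E_\sigma\int_0^\infty1_{X_{\sigma,t}}\otimes1_{X_{\sigma,t}}\,dt$. This kernel is positive semidefinite, satisfies $0\le J(u,v)\le|F_u||F_v|$, and vanishes when $u$ is heavy. Moreover,

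$$H=p^2J+H',\qquad H'(u,v)=J(u,v)\,\kappa(x_u\cdot x_v).$$

The first term has small trace: $\operatorname{tr}(\Pi\,p^2J)\le p^2\operatorname{tr}J\le p^2q$. The second has small Frobenius norm. Indeed, by Fact 3.3 and (3),

$$\|H'\|_F^2\le\sum_{u\text{ not heavy}}\mu(u)\Big(p^2\mu(B(x_u,0.01))+\eta^2p^2\sum_v\mu(v)(x_u\cdot x_v)^2\Big)\le2\eta p^2q.$$

Hence $\operatorname{tr}(\Pi H')\le\sqrt{2q}\,\|H'\|_F\le2pq\sqrt\eta$. It follows that

$$\operatorname{tr}(\Pi M)\le8p+16\sqrt\eta\le24\sqrt\eta=0.015\,\varepsilon^2.\qquad\square$$

**Selecting the sets.** Take independent samples $T_1,\dots,T_L$ of $S$, and let $\widehat M=\frac1L\sum_ie_{T_i}\otimes e_{T_i}$. Then $\mathbb E\|\widehat M-M\|_F^2\le1/L$. For a suitable $L=O(q/\varepsilon^4)$, we therefore have, with probability at least $\frac12$,

$$\operatorname{tr}(\Pi\widehat M)\le\delta:=\varepsilon^2/64\qquad\text{for every }\Pi\text{ of rank at most }2q.$$

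Fix such a sample. The top $q$ eigenvalues of $\widehat M$ sum to at most $\delta$, so every other eigenvalue is at most $\delta/q$. Let $\Pi$ project onto the span of $1_U$ and the top $q$ eigenvectors, and put $y_i=(I-\Pi)e_{T_i}$. The operator $\Sigma=(I-\Pi)\widehat M(I-\Pi)$ satisfies $\operatorname{tr}\Sigma\ge1-\delta$ and $\|\Sigma\|\le\delta/q$.

Theorem 3.4 with $\theta=\varepsilon/4$ selects at least $\lfloor4(1-\delta)q\rfloor\ge2q$ indices. For coefficients supported on these indices,

$$\Big\|\sum_ia_ie_{T_i}-a_01_U\Big\|^2\ge\Big\|\sum_ia_iy_i\Big\|^2\ge(1-\varepsilon/4)^2(1-\delta)\sum_ia_i^2\ge(1-\varepsilon)\sum_ia_i^2.$$

This is conclusion (b).

**Sampling.** Draw $u$ with probability $\mu(u)/q$, draw $t$ uniformly from $[0,|F_u|^2]$, and draw $g$ and $\sigma$. Accept $S_t$ if it is good and contains $u$. An accepted set has the law of $S$, and the acceptance probability is $\omega/q\ge p/8$. Independence of the selected sets can be checked by an eigenvalue computation, so failed attempts can be repeated. For $\varepsilon=\frac12$ this takes expected polynomial time. The proof of Lemma 1.5 is complete. $\square$

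### 4.5 Centering Disjoint Sets

*Proof of Lemma 1.6.* Let $v_0=\max_i\operatorname{vol}(A_i)$ and $v_j=2^{-j}v_0$. *Class $j$* consists of the sets $A_i$ with volume in $(v_j/2,v_j]$.

**Construction.** In each nonempty class, let $N=2^s$ be the largest power of two not exceeding the size of the class. Label $N$ *base* members bijectively by $\mathbb F_2^s$. Give the remaining *extra* members, of which there are at most $N-1$, distinct nonzero labels. The member labelled $0$ is the *root*.

For each nonzero $x\in\mathbb F_2^s$, let $T_x$ be the union of the members whose label $y$ has $x\cdot y=1$. In class $j$ we have $Nv_j/4\le\operatorname{vol}(T_x)\le Nv_j$.

Output all the sets $T_x$, all the extra members, and the roots of all classes except class $0$. These are $m-1$ sets.

**Expansion.** The expansion of a disjoint union is at most the volume-weighted average of the expansions of its members. Thus $h(T_x)\le\max_ih(A_i)$. Also $h(T_x)$ is at most $4/N$ times the total expansion of its class. Summing over the output gives the factor $5$.

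**Independence.** Let $f$ be a linear combination of the vectors $e_T$ of the output sets, minus $a_01_W$. Write $\|f\|_X$ for $\|f1_X\|$.

We first bound the coefficient $r_j$ of the root $X_j$ of each class $j\ge1$. Roots meet no other output set. On $X_0$ we have $f=-a_0$, so $a_0^2v_0\le2\|f\|_{X_0}^2$. On $X_j$ we have $r_je_{X_j}=f+a_0$, so $r_j^2\le2\|f\|_{X_j}^2+2a_0^2v_j$. Since $\sum_{j\ge1}v_j\le v_0$, we get

$$\sum_{j\ge1}r_j^2\le4\|f\|^2.$$

Hence $f'=f-\sum_{j\ge1}r_je_{X_j}$ satisfies $\|f'\|\le3\|f\|$.

Now fix a class $j$, and let $a_x$ be the coefficient of $T_x$. On the base member labelled $y$, the function $f'$ equals

$$\varphi(y)=-a_0+\sum_{x:\,x\cdot y=1}\frac{a_x}{\sqrt{\operatorname{vol}(T_x)}}.$$

The Fourier coefficient of $\varphi$ at $x\ne0$ is $-a_x/(2\sqrt{\operatorname{vol}(T_x)})$. By Parseval's identity,

$$\sum_{x\ne0}a_x^2\le4v_j\sum_y\varphi(y)^2\le8\|f'\|_{\rm base}^2.$$

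On an extra member $A$ with label $y$ and coefficient $b_A$, we have $b_Ae_A=f'-\varphi(y)$. The extra members have distinct labels, so

$$\sum_Ab_A^2\le2\|f'\|_{\rm extra}^2+2v_j\sum_y\varphi(y)^2\le2\|f'\|_{\rm extra}^2+4\|f'\|_{\rm base}^2.$$

Summing over the classes, the squares of the coefficients of all output sets total at most $4\|f\|^2+12\|f'\|^2\le112\|f\|^2$. $\square$

## 5 Connection to Disjoint Sets

We now allow $\varepsilon$ to be small. We use the following theorem, which was not needed for Theorem 1.1.

**Theorem 5.1** ([Li26, Theorem 1.1])**.** *Every finite undirected weighted graph with positive degrees, loops allowed, has for each $1\le j\le n$ a family of $j$ disjoint nonempty sets of expansion $O(\sqrt{\lambda_j\log(j+1)})$.*

We apply it only with $j\le\varepsilon^{-O(1)}$. Using the earlier bound $O(j^2\sqrt{\lambda_j})$ of [LOT14] instead would give expansion $\varepsilon^{-O(1)}\sqrt{\lambda_k}$, which still has no factor depending on $k$.

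*Proof of Theorem 1.2.* Let $\lambda=\lambda_k$, $N=\lceil\varepsilon^{-C_0}\rceil$ and $\psi=C\sqrt{\lambda\log(1/\varepsilon)}$, where $C\ge C_0$ is a large absolute constant. Write $\operatorname{rk}$ for $\operatorname{rk}_{100\lambda}$. Apply Theorem 5.1 to the local graph of a core $A$, and then apply Fact 3.1. This shows that $A$ contains $\min\{N,\operatorname{rk}(A)\}$ disjoint nonempty sets of expansion at most

$$h(A)+O\big(\sqrt{\lambda\log(N+1)}\big)\le h(A)+\psi.$$

Let $\mathcal A$ be an inclusion-maximal family of disjoint cores with $h(A)\le\psi$ and $\operatorname{rk}(A)\le N$. Its members contain $m=\sum_A\operatorname{rk}(A)$ disjoint sets of expansion at most $2\psi$. If $m\ge k$, we are done. Otherwise apply Lemma 1.5 with $q=k-m$.

In case (b), add $q$ of the new sets. They are disjoint from the first $m$ sets, so $Q$ is block diagonal and $Q\succeq(1-\varepsilon)I$.

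In case (a), each new set contains a core of expansion at most $\psi/2$. By maximality of $\mathcal A$, this core has rank greater than $N$. It therefore contains $N$ disjoint sets of expansion at most $2\psi$. We obtain at least $N\varepsilon^{C_0}q\ge q$ further disjoint sets, as required. $\square$

*Proof of Corollary 1.3.* Apply Theorem 1.2 with $k+1$ sets and parameter $\gamma=\varepsilon/100$. Call the sets $S_0,\dots,S_k$, where $S_0$ has the largest volume, and write $\pi_i=\pi(S_i)$. We output $S_1,\dots,S_k$.

Every pairwise intersection has measure at most $\gamma$. For $i\ge1$, inclusion–exclusion gives $2\pi_i\le\pi_0+\pi_i\le1+\gamma$. So $1-\pi_i\ge0.49$ and $\phi(S_i)\le2h(S_i)$.

For distinct $i,j\ge1$, inclusion–exclusion also gives $\pi_i+2\pi_j\le\pi_0+\pi_i+\pi_j\le1+3\gamma$. Hence $\pi_j/(1-\pi_i)\le\frac12+4\gamma$, and the same holds with $i$ and $j$ exchanged. By (1),

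$$R_{ij}=\frac{Q_{ij}-\sqrt{\pi_i\pi_j}}{\sqrt{(1-\pi_i)(1-\pi_j)}}\in\Big[-\frac12-4\gamma,\ 3\gamma\Big].\tag{6}$$

Thus $K(S_i,S_j)\le\frac14+\varepsilon$.

Finally, let $\delta=\sqrt\varepsilon/2\ge2\gamma$, and suppose that $r$ of the sets have $\pi_i>\delta$. Applying (2) to these sets gives $r^2\delta\le r+r^2\gamma$, so $r\le2/\delta=4/\sqrt\varepsilon$. Discard them. For the remaining pairs, the formula in (6) gives $|R_{ij}|\le\delta/(1-\delta)\le\sqrt\varepsilon$. $\square$

## 6 Open Problems and Extensions

The family in Theorem 1.1 depends on $k$. Is there a single sequence of cuts $S_1,\dots,S_{n-1}$ with $R\succeq\Omega(1)\cdot I$ and $\phi(S_i)=O(\sqrt{\lambda_{i+1}})$ for every $i$? Such a sequence would round the entire eigenbasis at once, as the parity cuts do for the hypercube.

It would also be useful to obtain Theorem 1.1 with moderate constants, and in time nearly linear in the number of edges for each cut produced.
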